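# What Is an Unreliable Edge Worth? Stochastic Feedback Graphs with Graph-Dependent Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with a stochastic feedback graph, each edge appears independently in each round, and the learner sees the losses in the realized out-neighborhood of its action. The known guarantees for this model assume that the losses are independent of the realized graph. We remove this assumption and determine the minimax regret, within a factor $O(\sqrt{\ln K\ln T})$, for every matrix of edge probabilities on $K$ actions, every horizon $T$, and every level of dependence. Under unrestricted dependence, an edge of probability $p$ is worth about $p/(1-p)$ samples however often it is used, unless it almost never fails. For the Erdős–Rényi graph with parameter $1/2$ and all self-loops, the minimax regret is $\tilde\Theta(\min\{\sqrt{KT},\,T^{2/3}+T/\sqrt K\})$. It rises to $T^{3/4}$ as actions are added, and then falls. Our algorithm runs in polynomial time, needs only lower bounds on the edge probabilities, and extends to unknown graphs.

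## 1 Introduction

We consider a learner who repeatedly picks one of $K$ actions and receives random side observations. Playing $j$ reveals the loss of $i$ with probability $p(j,i)$, independently across pairs and rounds. Esposito, Fusco, van der Hoeven and Cesa-Bianchi (2022) studied this model for an arbitrary matrix $\mathcal G=\{p(j,i)\}$. They obtained regret of order $\sqrt{(\alpha_\varepsilon/\varepsilon)T}$ or $(\delta_\varepsilon/\varepsilon)^{1/3}T^{2/3}$, depending on observability. Here $\alpha_\varepsilon$ and $\delta_\varepsilon$ are the independence and weak domination numbers of the graph of edges with probability at least $\varepsilon$. In their reduction, waiting about $1/\varepsilon$ rounds turns a random edge into a deterministic one.

Waiting works because the losses are fixed before the graphs are drawn, so the losses that cross an edge form a fair sample. In their motivating sensor network, however, the weather affects which links work, and it may well affect the readings too. We ask what happens when the graph has exactly the same distribution, but *the losses may depend on its realization*.

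Suppose that an odd number $m$ of edges of probability $1/2$ enter action $i$. Let the loss of $i$ be $1$ when most of them are present, and $0$ otherwise. The mean loss is $1/2$, yet every in-neighbor sees mean $1/2+\Theta(1/\sqrt m)$. Unlimited use of these edges thus gives the accuracy of only $m$ fair samples.

We show that an accounting of this kind determines the regret in general. Let $\lambda\in(0,1]$ bound how far the realized graph can move the expected loss of an action, so that $\lambda=1$ imposes no restriction. For a precision $\Delta\in(0,1)$, define the *capacity* of an edge of probability $p$ by

$$
c_\Delta(p)=\begin{cases}\infty&\text{if }\lambda(1-p)\le\Delta\quad(\text{the edge is \emph{trusted}}),\\[2pt] \dfrac{p}{\lambda^2(1-p)}&\text{otherwise.}\end{cases}
$$

If each action $j\in V=[K]$ is played $Tx_j$ times, the *effective sample size* of action $i$ is

$$
N_i(x)=\sum_{j\in V}\min\bigl\{Tx_j\,p(j,i),\;c_\Delta(p(j,i))\bigr\}.\tag{1}
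$$

Write $x(S)=\sum_{j\in S}x_j$. We call $\Delta$ *attainable* if, for every $S\subseteq V$ with $|S|\ge2$, some $x\in\mathbb R_+^K$ satisfies

$$
x(S)\le1,\qquad x(V\setminus S)\le\Delta,\qquad N_i(x)\ge\Delta^{-2}\quad\text{for all }i\in S.\tag{2}
$$

In words, any set of good actions can be estimated to precision $\Delta$ with at most $\Delta T$ plays of bad actions. Let $\Delta^*=\Delta^*(\mathcal G)$ be the infimum of the attainable values, or $1$ if there are none.

**Theorem 1.** *For every $\mathcal G$, $T$ and $\lambda$, the minimax regret satisfies*

$$
\frac{T\Delta^*}{32}\;\le\;R_T^*(\mathcal G,\lambda)\;\le\;C\,T\Delta^*\sqrt{\ln K\,\ln(e/\Delta^*)},
$$

*where $C$ is a universal constant. The upper bound is achieved in polynomial time. The lower bound holds even when the graph–loss pairs are i.i.d.*

Take the Erdős–Rényi graph with parameter $1/2$ and all self-loops. With graph-independent losses, the optimal regret is $\tilde\Theta(\sqrt T)$. With $\lambda=1$, Theorem 1 gives

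$$
R_T^*=\tilde\Theta\Bigl(\min\Bigl\{\sqrt{KT},\;T^{2/3}+T/\sqrt K\Bigr\}\Bigr).\tag{3}
$$

The hardest number of actions is $K\approx\sqrt T$, where the regret is $T^{3/4}$. Beyond that point, more actions make the problem easier, because they supply more independent edges.

Dependence also separates the two feedback models of Esposito et al. If the whole realized graph is shown after each round, the regret on this instance stays $\tilde O(\sqrt T)$ by Kocák et al. (2014), since the realized graphs have logarithmic expected independence number.

For the upper bound, we run exponential weights on running averages of the observed losses. Observations along an edge are damped once its planned use exceeds its capacity. The averages need no importance weights, and this lets us handle unknown probabilities. For the lower bound, we construct a bounded function of the incoming edges that shifts the mean loss of an action and is exactly invisible along every overused edge.

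**Additional related work.** Feedback graphs are due to Mannor and Shamir (2011), and Alon et al. (2015) classified the deterministic ones. Random graphs with adversarial losses appear in Alon et al. (2017), Kocák et al. (2016), and Ghari and Shen (2021). Kocák and Carpentier (2023) characterized the regret at every horizon for deterministic graphs with self-loops. Program (2) and the distinction between exploring from inside and outside $S$ follow their approach. The capacities have no counterpart there.

The closest lower bound is that of Cohen, Hazan and Koren (2016), who introduced the idea of hiding the best action by correlating graphs with losses. They obtain $\Omega(\sqrt{KT})$ regret for $T\ge K^2$. Their adversary also designs the law of the graph, and the edges entering the best action are dependent. Our adversary must respect a given product law, and (3) shows that side observations remain useful when $T\ll K^2$. Cortes et al. (2020) give an algorithm for stochastic losses that depend on stochastic graphs. Mahrooghi et al. (2024) study stochastic bandits with outcomes missing not at random, under assumptions that identify the means. To our knowledge, the minimax regret in our setting was unknown even for Erdős–Rényi graphs.

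Both cases in the definition of capacity have relatives in statistics. A worst-case bias proportional to the missing fraction goes back to Manski (1989). Meng (2018) expresses the effective size of a biased sample as the sampling odds divided by a squared correlation.

## 2 Problem Setting

Let $K,T\ge2$, and let $\mathcal H_{t-1}$ denote all graphs, losses and actions before round $t$. Round $t$ proceeds as follows.

1. A graph $G_t$ is drawn independently of $\mathcal H_{t-1}$. Its edge indicators $A_t(j,i)$, self-loops included, are independent with means $p(j,i)$.
2. The adversary sees $\mathcal H_{t-1}$ and $G_t$, and draws $\ell_t\in[0,1]^K$.
3. The learner draws $I_t$ using only its past observations and private randomness. It incurs $\ell_t(I_t)$ and observes $\{(i,\ell_t(i)):A_t(I_t,i)=1\}$.

Thus $I_t$ is independent of $(G_t,\ell_t)$ given $\mathcal H_{t-1}$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$ and $\mu_t(i)=\mathbb E_t[\ell_t(i)]$.

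The adversary is *$\lambda$-dependent* if, for every round, history and action $i$, the function

$$
G\mapsto m_t(i,G)=\mathbb E_t[\ell_t(i)\mid G_t=G]
$$

takes values in an interval of length $\lambda$. Oblivious adversaries qualify for every $\lambda$. The regret is

$$
R_T=\max_{k\in V}\mathbb E\Bigl[\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(k)\bigr)\Bigr].
$$

We denote by $R^*_T(\mathcal G,\lambda)$ its minimax value over learners that know $(\mathcal G,\lambda,T)$ and $\lambda$-dependent adversaries. An edge is *sure* if its probability is $1$. The symbols $O$ and $\Theta$ hide universal constants, and a tilde also hides logarithms of $K$ and $T$.

Each $N_i$ is nondecreasing and concave, with $N_i(0)=0$. Hence $N_i(ax)\ge aN_i(x)$ for $a\in[0,1]$. If $\Delta$ is attainable, so is every larger value in $(0,1)$. Finally, (2) implies $\Delta^{-2}\le2T$, so $\Delta^*\ge(2T)^{-1/2}$.

## 3 Running Average Approach

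This section presents the algorithm DampedHedge. Its proofs are in Appendix A. The algorithm receives a matrix $\mathcal G=\{p(j,i)\}$, from which all capacities and sample sizes are computed. Until Section 3.4, we allow the true edge probabilities to be any $p'(j,i)\ge p(j,i)$.

### 3.1 Choosing Where to Explore

Program (2) concerns a set of good actions, whereas exponential weights maintains a distribution. The first lemma passes from sets to distributions.

**Lemma 1.** *Let $q$ be a distribution on $V$ with positive entries, and let $w_i=\min\{q_i,1-q_i\}$. A polynomial-time procedure either certifies that $\Delta$ is not attainable, or returns $z\in\mathbb R^K_+$ and $U\subseteq V$ such that*

$$
z(V)\le9\Delta,\qquad w(U)\le\Delta,\qquad\sum_{i\notin U}\frac{w_i}{N_i(q+z)}\le512\,\Delta^2\ln(e/\Delta).
$$

### 3.2 Estimating the Losses

The algorithm works in blocks of $B$ rounds and fixes a plan $x=q+z$ for each block. It keeps a running average $h_t(i)\in[0,1]$ for each action. An observation along $(j,i)$ moves this average with step size

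$$
a(j,i)=\begin{cases}1&\text{if }(j,i)\text{ is trusted},\\ \min\Bigl\{1,\dfrac1{\lambda^2Tx_j(1-p(j,i))}\Bigr\}&\text{otherwise.}\end{cases}\tag{4}
$$

This choice gives $\sum_jTx_j\,a(j,i)\,p(j,i)=N_i(x)$. With unit steps, $h_t(i)$ is the last observed loss. Neu and Valko (2014) used that estimator in a setting where the learner does not influence the observation probabilities. We will bound the error of $h_t(i)$ by

$$
b_i=\min\Bigl\{1,\;\Delta+\sqrt{\frac2{N_i(x)}}+\frac{12T}{BN_i(x)}\Bigr\},\tag{5}
$$

with $b_i=1$ if $N_i(x)=0$. The three terms account for bias on trusted edges, bias on the other edges, and the lag of the average.

> **Algorithm 1: DampedHedge**
>
> **Input:** $T$, $\lambda$, $\mathcal G$, and $\Delta\in[(2T)^{-1/2},1/9]$.
>
> Set $L=\ln(e/\Delta)$, $B=\lceil T\Delta\sqrt{L/\ln K}\rceil$ and $\eta=1/(6B)$. Let $q_1$ be uniform and $h_1\equiv0$.
>
> **At the start of each block**, with $q$ equal to the current $q_t$:
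>
> 1. Compute $z$ by Lemma 1, or halt if the procedure certifies that $\Delta$ is not attainable.
> 2. Set $x=q+z$, and compute $a$ and $b$ by (4) and (5). Set $\sigma_i=1$ if $q_i\le1/2$, and $\sigma_i=-1$ otherwise.
>
> **In each round $t$ of the block:**
>
> 3. Play $I_t\sim\pi_t=(q_t+z)/(1+z(V))$.
> 4. Set $q_{t+1}(i)\propto q_t(i)e^{-\eta g_t(i)}$, where $g_t(i)=h_t(i)-\sigma_ib_i$.
> 5. Set $h_{t+1}(i)=h_t(i)+a(I_t,i)A_t(I_t,i)\bigl(\ell_t(i)-h_t(i)\bigr)$ for all $i$.

An action of weight above $1/2$ is treated pessimistically, as in Luo et al. (2023). The averages can be inaccurate in any single round, but they are accurate when summed against slowly changing weights.

**Lemma 2.** *Fix a complete block and an action $i$. Let $v_t=q_t(i)$ throughout the block, or $v_t=1-q_t(i)$ throughout. Conditionally on the history before the block,*

$$
\Bigl|\mathbb E\sum_tv_t\bigl(\mu_t(i)-h_t(i)\bigr)\Bigr|\le b_i\,\mathbb E\sum_tv_t,
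$$

*where the sums range over the block.*

### 3.3 Searching for the Precision

We never need to compute $\Delta^*$. Start with $\Delta=(2T)^{-1/2}$. Whenever Algorithm 1 halts, double $\Delta$ and restart it, keeping the original $T$ in all formulas. If $\Delta$ exceeds $1/9$, play arbitrarily.

**Theorem 2.** *Suppose that the true edge probabilities are entrywise at least those of $\mathcal G$. Against every $\lambda$-dependent adversary, DampedHedge with doubling satisfies*

$$
R_T=O\Bigl(T\Delta^*(\mathcal G)\sqrt{\ln K\,\ln(e/\Delta^*(\mathcal G))}\Bigr).
$$

### 3.4 Unknown Edge Probabilities

Since lower bounds suffice, we can use the round-robin estimation of Esposito et al. (2022). Suppose that the learner knows only $T$, $\lambda$, and a possibly empty set $F$ of sure edges, such as the self-loops. Let $\mathcal G$ now be the true matrix. For $\varepsilon\in(0,1/2]$, form $\mathcal G^{(\varepsilon)}$ by setting probabilities below $\varepsilon$ to zero and capping those outside $F$ at $1-\varepsilon$.

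**Theorem 3.** *A polynomial-time learner with this knowledge achieves*

$$
R_T=O\Bigl(\sqrt{\ln K\ln T}\;\inf_{\varepsilon\in(0,1/2]}\Bigl\{T\Delta^*(\mathcal G^{(\varepsilon)})+\frac{K\ln(KT)}\varepsilon\Bigr\}\Bigr).
$$

In particular, if all positive probabilities outside $F$ lie in $[\varepsilon,1-\varepsilon]$, the regret is $\tilde O(R_T^*(\mathcal G,\lambda)+K/\varepsilon)$. We do not claim that the additive term is optimal.

## 4 Lower Bounds

We now show that no learner can extract more from an edge than its capacity allows. The proofs are in Appendix B. The main step extends the majority example to unequal probabilities, with exact cancellation along every edge.

**Lemma 3.** *Let $A_j$, for $j$ in a finite set $H$, be independent Bernoulli variables with means $p_j$. Suppose that $\delta\in(0,1]$ satisfies*

$$
1-p_j\ge\delta\quad\text{for all }j\in H,\qquad\delta^2\sum_{j\in H}\frac{p_j}{1-p_j}\le1.
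$$

*Then some $f:\{0,1\}^H\to[-4,4]$ satisfies $\mathbb E[f(A)]=\delta$ and $\mathbb E[f(A)A_j]=0$ for all $j\in H$.*

For $|S|\ge2$, the *base instance* on $S$ gives loss $1$ to actions outside $S$. Actions in $S$ receive Bernoulli$(1/2)$ losses, independent of each other, of the past, and of the graphs.

**Lemma 4.** *Fix a learner and $\Delta\in(0,1)$. Let $n_j$ be the expected number of plays of $j$ on the base instance on $S$. If $N_i(n/T)<\Delta^{-2}$ for some $i\in S$, then the learner has regret at least $\Delta T/32$ against a $\lambda$-dependent adversary with i.i.d. pairs $(G_t,\ell_t)$.*

**Theorem 4.** *For every $\mathcal G$, $T$ and $\lambda$, we have $R_T^*(\mathcal G,\lambda)\ge T\Delta^*/32$.*

Theorems 2 and 4 together prove Theorem 1.

## 5 Explicit Rates

We first evaluate $\Delta^*$ on Erdős–Rényi graphs. The proofs for this section are in Appendix C.

**Theorem 5.** *Let $p(i,i)=1$, and let $p(j,i)=r\in(0,1)$ for $j\ne i$. Put $c=r/(\lambda^2(1-r))$ and*

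$$
D=\min\Bigl\{1,\;\sqrt{\frac KT},\;\frac1{\sqrt{rT}}+\min\bigl\{\lambda(1-r),(cT)^{-1/4}\bigr\},\;\frac1{(rT)^{1/3}}+\frac1{\sqrt{cK}}\Bigr\}.
$$

*Then $D/8\le\Delta^*\le4D$, and hence $R_T^*=\tilde\Theta(TD)$.*

**Example 1 (Fair edges).** For $r=1/2$ the rate simplifies to

$$
\min\bigl\{\sqrt{KT},\;\sqrt T+\sqrt\lambda\,T^{3/4},\;T^{2/3}+\lambda T/\sqrt K\bigr\}.
$$

Setting $\lambda=1$ gives (3), because $T^{3/4}$ is the geometric mean of $\sqrt{KT}$ and $T/\sqrt K$. For $K\ge\lambda^{-2}$, a single graph passes through five regimes as the horizon grows.

| Horizon $T$ | Minimax regret, up to logarithms |
|---|---|
| up to $\lambda^{-2}$ | $\sqrt T$ |
| $\lambda^{-2}$ to $\lambda^{-6}$ | $\sqrt\lambda\,T^{3/4}$ |
| $\lambda^{-6}$ to $K^{3/2}\lambda^{-3}$ | $T^{2/3}$ |
| $K^{3/2}\lambda^{-3}$ to $K^2\lambda^{-2}$ | $\lambda T/\sqrt K$ |
| beyond $K^2\lambda^{-2}$ | $\sqrt{KT}$ |

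In the second regime, the learner pools observations made from good actions. In the third, it pays for bad actions to gain more independent edges. In the fourth, all side edges have reached capacity. In the fifth, the self-loops alone are more accurate than all side edges together.

Our algorithms take $\lambda$ as input. No learner can be optimal for all $\lambda$ at once.

**Proposition 1.** *In Example 1, let $K\ge\sqrt T$. A learner with regret at most $R$ on all graph-independent losses has regret at least $T/\bigl(64\sqrt{R+\sqrt T}\bigr)$ against some $1$-dependent adversary.*

Thus $\tilde O(\sqrt T)$ regret under independence forces $\tilde\Omega(T^{3/4})$ under dependence. This holds even for $K\approx T^{2/3}$, where $\tilde O(T^{2/3})$ is achievable.

Finally, we fix an arbitrary graph and let the horizon grow.

**Proposition 2.** *Fix $\lambda$ and a matrix $\mathcal G$ in which every action has an incoming edge of positive probability. With the conventions $1/0=\infty$ and $\infty^{-1/2}=0$, let*

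$$
\beta=\lambda\max_{i\in V}\min\Bigl\{\min_j\bigl(1-p(j,i)\bigr),\;\Bigl(\sum_j\frac{p(j,i)}{1-p(j,i)}\Bigr)^{-1/2}\Bigr\}.
$$

*Then $\Delta^*\ge\beta$ for all $T$, and $\Delta^*\to\beta$ as $T\to\infty$. Hence sublinear regret is possible exactly when every action has a sure incoming edge. In that case, the graph $\mathcal G_1$ of sure edges satisfies $\Delta^*(\mathcal G)\le\Delta^*(\mathcal G_1)\le\sqrt2\,\Delta^*(\mathcal G)$ for all large $T$.*

In the terminology of Esposito et al., any fixed amount of dependence eventually moves the relevant threshold to $\varepsilon=1$.

## A Missing Results from Section 3

### A.1 Proof of Lemma 1

Write $\kappa_i=\Delta^2N_i$. For a given $S$, (2) is a linear program once we add a variable for each minimum in (1). If any program used below is infeasible, the procedure reports that $\Delta$ is not attainable. Otherwise, let $x^S=x^S_{\rm in}+x^S_{\rm out}$ be a solution, split into its parts on $S$ and on $V\setminus S$. Let $i_0$ maximize $q_i$.

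**Claim.** *Let $U\subseteq V\setminus\{i_0\}$ be nonempty, with $u=q(U)$. We can find $z_U\ge0$ and $U'\subseteq U$ such that $z_U(V)\le u\Delta$, $q(U')\ge u/8$, and $\kappa_i(q+z_U)\ge u/64$ for all $i\in U'$.*

Let $\theta=u/64$ and $M=\{i\in U:\kappa_i(q)<\theta\}$. If $q(M)\le u/2$, take $z_U=0$ and $U'=U\setminus M$. Otherwise, define

$$
\Gamma_j(s)=\Delta^2\sum_{i\in M}q_i\min\{Ts\,p(j,i),\,c_\Delta(p(j,i))\},\qquad S=\{j\in M:\Gamma_j(q_j)\le2\theta q_j\}.
$$

We have $\sum_j\Gamma_j(q_j)=\sum_{i\in M}q_i\kappa_i(q)\le\theta q(M)$. Therefore $q(M\setminus S)\le q(M)/2$, and $q(S)\ge u/4$.

Suppose first that $S=\{i\}$. Let $x=x^{\{i,i_0\}}$ and $z_U=q_ix_{\rm out}$. Since $q_{i_0}\ge q_i$, we have $q+z_U\ge q_ix$ coordinatewise. Hence $\kappa_i(q+z_U)\ge q_i\ge u/4$, and $U'=\{i\}$ works.

Suppose now that $|S|\ge2$, and let $x=x^S$. Each $\Gamma_j$ is concave, nondecreasing and zero at zero. Thus, for $j\in S$,

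$$
\Gamma_j(x_j)\le\Gamma_j(q_j)\max\{1,x_j/q_j\}\le2\theta(q_j+x_j).
$$

It follows that

$$
\sum_{i\in S}q_i\kappa_i(x_{\rm in})\le\sum_{j\in S}\Gamma_j(x_j)\le4\theta.
$$

By Markov's inequality, $U'=\{i\in S:\kappa_i(x_{\rm in})\le1/2\}$ has $q(U')\ge u/4-8\theta=u/8$. For $i\in U'$, disjointness of the supports gives $\kappa_i(x_{\rm out})=\kappa_i(x)-\kappa_i(x_{\rm in})\ge1/2$. Taking $z_U=ux_{\rm out}$ yields $\kappa_i(q+z_U)\ge u/2$. This proves the claim.

Start from $U=V\setminus\{i_0\}$, and repeatedly replace $U$ by $U\setminus U'$ until $q(U)\le\Delta$. Each step multiplies $q(U)$ by at most $7/8$. So there are at most $1+8\ln(1/\Delta)$ steps, and the vectors $z_U$ have total mass at most $8\Delta$. In each step, $\sum_{i\in U'}q_i/\kappa_i(q+z_U)\le64$.

It remains to cover $i_0$. Let

$$
\bar x=w_{i_0}\sum_{i\ne i_0}\frac{q_i}{1-q_{i_0}}\,x^{\{i,i_0\}},\qquad z_0=w_{i_0}\sum_{i\ne i_0}\frac{q_i}{1-q_{i_0}}\,x_{\rm out}^{\{i,i_0\}}.
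$$

Then $z_0(V)\le\Delta$. The vector $\bar x-z_0$ is at most $q_i$ at each $i\ne i_0$, and at most $w_{i_0}\le q_{i_0}$ at $i_0$. By monotonicity and concavity, $\kappa_{i_0}(q+z_0)\ge\kappa_{i_0}(\bar x)\ge w_{i_0}$.

Return the final $U$, together with the sum $z$ of $z_0$ and all the $z_U$. Then $z(V)\le9\Delta$, $w(U)\le\Delta$, and

$$
\sum_{i\notin U}\frac{w_i}{\kappa_i(q+z)}\le1+64\bigl(1+8\ln(1/\Delta)\bigr)\le512\ln(e/\Delta).\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

The statement is immediate if $b_i=1$, so assume $b_i<1$. Number the rounds of the block $1,\dots,B$. Drop the index $i$, writing $N=N_i(x)$, $a_j=a(j,i)$, and so on. Define

$$
W_t=\sum_j\pi_t(j)\,a_j\,A_t(j,i),\qquad y_t=\mathbb E_t[W_t]=\sum_j\pi_t(j)\,a_j\,p'_j.
$$

*Stability.* All entries of $g_t$ lie in $[-1,2]$. So each coordinate of $q_t$ changes by a factor between $e^{-1/(2B)}$ and $e^{1/(2B)}$ per round. The same holds for $v_t$, $\pi_t(j)$ and $y_t$, which are affine functions of $q_t$ with fixed nonnegative coefficients. Each of these quantities therefore varies by a factor of at most $2$ within the block. Since $z(V)\le1$ and $p'_j\ge p_j$,

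$$
x_j/4\le\pi_t(j)\le2x_j,\qquad y_t\ge N/(4T).\tag{6}
$$

*Selection bias.* Because $I_t$ is conditionally independent of $(G_t,\ell_t)$,

$$
\mathbb E_t[h_{t+1}-h_t]=\mathbb E_t\bigl[W_t(m_t(i,G_t)-h_t)\bigr]=y_t(\mu_t-h_t)+\xi_t,\tag{7}
$$

where $\xi_t=\mathbb E_t[(W_t-y_t)\,m_t(i,G_t)]$. Subtracting the midpoint of the range of $m_t(i,\cdot)$ does not change $\xi_t$. Hence $|\xi_t|\le\frac\lambda2\mathbb E_t|W_t-y_t|$.

Split $W_t-y_t$ into its sums over trusted and untrusted edges. A trusted edge has

$$
\mathbb E_t|A_t(j,i)-p_j'|=2p_j'(1-p_j')\le2p'_j\Delta/\lambda.
$$

So the first sum has expected absolute value at most $2y_t\Delta/\lambda$. An untrusted edge has $\pi_t(j)a_j(1-p'_j)\le2/(\lambda^2T)$, by (4) and (6). As the edges are independent, the second sum has variance

$$
\sum_{j\text{ untrusted}}\pi_t(j)^2a_j^2\,p'_j(1-p'_j)\le\frac{2y_t}{\lambda^2T}.
$$

Combining the two bounds with (6) gives

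$$
\frac{|\xi_t|}{y_t}\le\Delta+\frac1{\sqrt{2Ty_t}}\le\Delta+\sqrt{\frac2N}.\tag{8}
$$

*Lag.* Let $\rho_t=v_t/y_t$, which is determined by $\mathcal H_{t-1}$. By (7),

$$
\mathbb E\sum_tv_t(\mu_t-h_t)=\mathbb E\sum_t\rho_t(h_{t+1}-h_t)-\mathbb E\sum_tv_t\frac{\xi_t}{y_t}.\tag{9}
$$

Put $\bar\rho=\max_t\rho_t$. Consecutive values of $\rho_t$ are within a factor $e^{1/B}$, so $|\rho_t-\rho_{t-1}|\le\bar\rho/B$. With $\tilde h_t=h_t-\frac12\in[-\frac12,\frac12]$, summation by parts gives, on every path,

$$
\Bigl|\sum_t\rho_t(h_{t+1}-h_t)\Bigr|=\Bigl|\rho_B\tilde h_{B+1}-\rho_1\tilde h_1+\sum_{t=2}^B(\rho_{t-1}-\rho_t)\tilde h_t\Bigr|\le\frac32\bar\rho.
$$

By stability and (6), $\bar\rho\le\frac{4T}N\cdot\frac2B\sum_tv_t$. Substituting these bounds and (8) into (9) proves the lemma. $\blacksquare$

### A.3 Proof of Theorem 2

Fix a comparator $k$. We first show that one run with parameter $\Delta$, whether or not it halts early, has expected regret against $k$ at most

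$$
O\bigl(T\Delta\sqrt{L\ln K}\bigr),\tag{10}
$$

conditionally on the history before the run.

A final incomplete block costs at most $B$. Whether a block is played in full is determined before it starts, so Lemma 2 applies to every other block. Let $d_t(i)=q_t(i)-\mathbb 1\{i=k\}$. Since $\pi_t\le q_t+z$,

$$
\mathbb E_t[\ell_t(I_t)-\ell_t(k)]\le9\Delta+\sum_id_t(i)g_t(i)+\sum_id_t(i)\bigl(\mu_t(i)-h_t(i)+\sigma_ib_i\bigr).\tag{11}
$$

For losses in an interval of length $3$, exponential weights has regret at most $(\ln K)/\eta+9\eta T/8$ on every sequence of at most $T$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). So the first sum in (11) contributes at most $6B\ln K+T/B$ over the run.

For the second sum, fix a block and an action $i$, and apply Lemma 2 with $v_t=|d_t(i)|$. The sign of $d_t(i)$ is constant, and there are two cases.

- If this sign is opposite to $\sigma_i$, the expected contribution of $i$ is at most zero.
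- Otherwise, either $i\ne k$ and $q_i\le1/2$, or $i=k$ and $q_i>1/2$. In both situations $v_t$ equals $w_i$ at the start of the block. The expected contribution is then at most $2b_i\,\mathbb E\sum_tv_t\le4Bw_ib_i$.

By Lemma 1, (5), and the Cauchy–Schwarz inequality with $w(V)\le1$,

$$
\sum_iw_ib_i\le2\Delta+\sqrt{2\sum_{i\notin U}\frac{w_i}{N_i(x)}}+\frac{12T}B\sum_{i\notin U}\frac{w_i}{N_i(x)}=O\Bigl(\Delta\sqrt L+\frac{T\Delta^2L}B\Bigr).
$$

There are at most $T/B$ complete blocks, and $T\le2T^2\Delta^2$. The expected regret of the run is therefore

$$
O\Bigl(B\ln K+T\Delta\sqrt L+\frac{T^2\Delta^2L}B\Bigr)=O\bigl(T\Delta\sqrt{L\ln K}+\ln K\bigr).
$$

It is also at most $T$, and $\min\{T,\ln K\}\le\sqrt{T\ln K}\le T\Delta\sqrt{2\ln K}$. This proves (10).

The first guess is at most $\Delta^*$, and a run halts only if $\Delta\le\Delta^*$. So no guess exceeds $2\Delta^*$. If a guess exceeds $1/9$, then $\Delta^*>1/18$ and the bound $R_T\le T$ suffices. Otherwise, we sum (10) over the geometrically increasing guesses. The sum is within a constant factor of its largest possible term, which gives the theorem. $\blacksquare$

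### A.4 Proof of Theorem 3

Use the same doubling scheme. Before the run with guess $\Delta$, play every action $\tau=\lfloor\Delta T/K\rfloor$ times, at a cost of at most $\Delta T$. Let $\Lambda=\ln(2K^2T^2)$ and $\nu(s)=\min\{s,1-s\}$. For an edge outside $F$ with empirical frequency $\hat p$, let $\underline p$ be the smallest $s\in[0,1]$ satisfying

$$
|\hat p-s|\le\nu(s)/8+5\Lambda/\tau.\tag{12}
$$

If $\tau=0$, set $\underline p=0$ for these edges. On $F$, set $\underline p=1$. Run Algorithm 1 on the matrix $\{\underline p\}$.

The adversary does not affect the law of the edges. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,

$$
|\hat p-p|\le\sqrt{2\nu(p)\Lambda/\tau}+2\Lambda/(3\tau)\le\nu(p)/8+5\Lambda/\tau.
$$

Thus, with probability at least $1-T^{-2}$ for each guess, every true $p$ satisfies (12). Call such estimates valid. Valid estimates have $\underline p\le p$, so (10) applies to the run that follows. There are at most $T$ guesses, so invalid estimates contribute $O(1)$ to the expected regret.

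Fix $\varepsilon$, and suppose that the estimates are valid and $\tau\ge80\Lambda/\varepsilon$. Both $p$ and $\underline p$ satisfy (12), and $\nu$ is $1$-Lipschitz. Therefore

$$
p-\underline p\le\frac{\nu(p)}4+\frac{p-\underline p}8+\frac\varepsilon8,\qquad\text{so}\qquad p-\underline p\le\frac12\max\{\nu(p),\varepsilon\}.
$$

For each edge with probability $p^{(\varepsilon)}>0$ in $\mathcal G^{(\varepsilon)}$, this gives

$$
\underline p\ge p^{(\varepsilon)}/2,\qquad1-\underline p\le2(1-p^{(\varepsilon)}).
$$

Such an edge stays trusted when we pass from $(\mathcal G^{(\varepsilon)},\Delta/2)$ to $(\{\underline p\},\Delta)$, and its odds shrink by a factor of at most $4$. So each term of (1) shrinks by a factor of at most $4$. Consequently, if $\Delta/2$ is attainable for $\mathcal G^{(\varepsilon)}$, then $\Delta$ is attainable for $\{\underline p\}$ and the run does not halt.

With valid estimates, the doubling thus stops no later than the first guess exceeding both $2\Delta^*(\mathcal G^{(\varepsilon)})$ and $K(80\Lambda/\varepsilon+1)/T$. If that guess exceeds $1/9$, the claimed bound is trivial. Otherwise, sum (10) and the estimation costs up to that guess, using $L=O(\ln T)$. The algorithm does not depend on $\varepsilon$, so we may take the infimum. $\blacksquare$

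## B Proofs of Lower Bounds

### B.1 Proof of Lemma 3

Let $\mathbf i=\sqrt{-1}$ and $s_j=1-p_j$. For $\theta\in[0,\pi/2]$, put $d_j(\theta)=p_j+s_je^{-\mathbf i\theta}$. Then

$$
|d_j(\theta)|^2=1-2p_js_j(1-\cos\theta)\in[\tfrac12,1],\qquad\operatorname{Im}\frac1{d_j(\theta)}=\frac{s_j\sin\theta}{|d_j(\theta)|^2}.
$$

The last expression is $0$ at $\theta=0$ and at least $s_j\ge\delta$ at $\theta=\pi/2$. Choose $\theta_j$ at which it equals $\delta$, and write $d_j=d_j(\theta_j)$. Define

$$
\Phi(A)=\prod_{j\in H}\frac{e^{-\mathbf i\theta_j(1-A_j)}}{d_j},\qquad f(A)=\delta-\operatorname{Im}\Phi(A).
$$

The factors of $\Phi$ are independent with mean $1$, so $\mathbb E[f]=\delta$. The $j$-th factor equals $1/d_j$ when $A_j=1$. Therefore

$$
\mathbb E[fA_j]=p_j\bigl(\delta-\operatorname{Im}(1/d_j)\bigr)=0.
$$

It remains to bound $f$. Using $1-\cos\theta\le\sin^2\theta$ on $[0,\pi/2]$ and $\sin\theta_j=\delta|d_j|^2/s_j$, we get

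$$
\frac1{|d_j|^2}=1+\frac{2p_js_j(1-\cos\theta_j)}{|d_j|^2}\le1+2\delta^2\frac{p_j}{s_j}.
$$

Hence $|\Phi|\le\exp\bigl(\delta^2\sum_jp_j/s_j\bigr)\le e$, and $|f|\le1+e<4$. $\blacksquare$

### B.2 Proof of Lemma 4

Write $p_j=p(j,i)$, and let $H=\{j:n_jp_j>c_\Delta(p_j)\}$ index the edges used beyond capacity. These edges are untrusted and have $p_j>0$. The hypothesis reads

$$
\sum_{j\in H}\frac{p_j}{\lambda^2(1-p_j)}+\sum_{j\notin H}n_jp_j<\Delta^{-2}.\tag{13}
$$

If $H\ne\emptyset$, then $\delta=\Delta/\lambda$ satisfies the conditions of Lemma 3. Let $\varphi=\lambda f/8$, which takes values in $[-\lambda/2,\lambda/2]$ and has mean $\Delta/8$. If $H=\emptyset$, let $\varphi\equiv\Delta/8$.

Define two instances, $+$ and $-$, which differ from the base instance only in that

$$
\ell_t(i)\sim\operatorname{Bern}\Bigl(\tfrac12\pm\varphi\bigl((A_t(j,i))_{j\in H}\bigr)\Bigr)\quad\text{given }G_t.
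$$

Both are $\lambda$-dependent, both have i.i.d. rounds, and action $i$ has mean loss $\frac12\pm\frac\Delta8$.

Playing $j$ reveals row $j$ of $A_t$ and the corresponding losses. The row and the losses of actions other than $i$ have the same joint law in all three instances. Condition on them, and suppose that $A_t(j,i)=1$.

- If $j\in H$, the other entries of the row are independent of column $i$. The conditional mean of $\varphi$ is thus $\mathbb E[\varphi\mid A_t(j,i)=1]=0$, and the observation has the same law as in the base instance.
- If $j\notin H$, the whole row is independent of $\varphi$. The loss of $i$ is then $\operatorname{Bern}(\frac12\pm\frac\Delta8)$.

The divergence between the laws of the learner's transcript is the sum over $j$ of $n_j$ times the divergence of one observation from $j$ (Lattimore and Szepesvári, 2020, Lemma 15.1). With $\mathbb P_0$ denoting the base law, (13) gives

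$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)=-\frac12\ln\Bigl(1-\frac{\Delta^2}{16}\Bigr)\sum_{j\notin H}n_jp_j\le\frac1{16}.
$$

By Pinsker's inequality, the expected number of plays of $i$ under either alternative is within $T/4$ of $n_i$.

If $n_i\le T/2$, use instance $-$. Action $i$ is better than every other action by at least $\Delta/8$, and the others are played at least $T/4$ times in expectation.

If $n_i>T/2$, use instance $+$. Another action of $S$ is optimal, while $i$ has gap $\Delta/8$ and is played at least $T/4$ times in expectation.

Since $I_t$ is independent of $\ell_t$, the regret is at least $\Delta T/32$ in both cases. $\blacksquare$

### B.3 Proof of Theorem 4

Let $0<\Delta<\Delta^*$, and choose $S$ for which (2) is infeasible. A learner's regret on the base instance on $S$ is $n(V\setminus S)/2$. If $n(V\setminus S)>\Delta T$, this exceeds $\Delta T/2$. Otherwise, $x=n/T$ satisfies the first two constraints of (2), so it violates the third for some $i\in S$. Lemma 4 then gives regret at least $\Delta T/32$. Letting $\Delta\uparrow\Delta^*$ completes the proof. $\blacksquare$

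## C Missing Results from Section 5

### C.1 Proof of Theorem 5

For $2\le m\le K$, define

$$
Q(m)=\frac Tm+\min\{rT,\,m\,c_\Delta(r)\}+\min\{r\Delta T,\,K\,c_\Delta(r)\}.
$$

Let $|S|=m$. If $x$ satisfies the first two constraints of (2), some $i\in S$ has $x_i\le1/m$. Splitting (1) into the self-loop, the rest of $S$, and $V\setminus S$ gives $N_i(x)\le Q(m)$.

Conversely, the vector $x_j=\frac{\mathbb 1\{j\in S\}}{2m}+\frac\Delta{2K}$ satisfies those two constraints. For every $i\in S$, it makes $N_i(x)$ at least a quarter of each of the three terms of $Q(m)$.

So $\Delta$ is attainable if $\min_mQ(m)\ge12\Delta^{-2}$, and it is not attainable if $\min_mQ(m)<\Delta^{-2}$.

*Upper bound.* Let $\Delta=4D$, which we may assume is below $1$. Note that $c_\Delta(r)\ge c$. The table gives a bound valid for all $m$, according to the expression that attains $D$.

| Value of $D$ | Lower bound on $Q(m)$ |
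|---|---|
| $\sqrt{K/T}$ | $T/K$ |
| $(rT)^{-1/2}+\lambda(1-r)$ | $rT$, since all edges are trusted |
| $(rT)^{-1/2}+(cT)^{-1/4}$ | $\min\{rT,\,T/m+mc\}\ge\min\{rT,\sqrt{cT}\}$ |
| $(rT)^{-1/3}+(cK)^{-1/2}$ | $\min\{r\Delta T,\,cK\}$ |

Each bound is at least $16\Delta^{-2}$, so $\Delta$ is attainable.

*Lower bound.* Let $\Delta=D/8$ and $m=\max\{2,\lceil4T\Delta^2\rceil\}$. Then $m\le K$ and $T/m\le\Delta^{-2}/4$. We show that each of the other two terms of $Q(m)$ is at most $\Delta^{-2}/16$.

If $\Delta\le(rT)^{-1/2}/4$, both terms are at most $rT\le\Delta^{-2}/16$. Otherwise, the third expression in $D$ forces

$$
\Delta\le\lambda(1-r)/4\qquad\text{and}\qquad\Delta\le(cT)^{-1/4}/4.
$$

The first inequality gives $c_\Delta(r)=c$ and $c\le r(1-r)\Delta^{-2}/16\le\Delta^{-2}/64$. Together with the second, it yields

$$
mc\le(2+4T\Delta^2)\,c\le\Bigl(\frac1{32}+\frac1{64}\Bigr)\Delta^{-2}.
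$$

The fourth expression in $D$ gives $\Delta\le\frac14\max\{(rT)^{-1/3},(cK)^{-1/2}\}$, and hence $\min\{r\Delta T,cK\}\le\Delta^{-2}/16$. Thus $Q(m)<\Delta^{-2}$, and $\Delta$ is not attainable. $\blacksquare$

### C.2 Proof of Proposition 1

Take the base instance on a set $S$ of size $m=\lceil\sqrt T\rceil$. The assumed guarantee gives $n(V\setminus S)\le2R$, and some $i\in S$ has $n_i\le\sqrt T$. Let $\Delta=\frac12(R+\sqrt T)^{-1/2}<\frac12$. For $\lambda=1$, every edge other than a self-loop has capacity $1$. Therefore

$$
N_i(n/T)\le\sqrt T+(m-1)+R\le2\sqrt T+R<\Delta^{-2},
$$

and Lemma 4 applies. $\blacksquare$

### C.3 Proof of Proposition 2

If $\Delta<\beta$, some action has only untrusted incoming edges, and their total capacity is below $\Delta^{-2}$. So $\Delta$ is not attainable for any $T$.

If $\beta<\Delta<1$, take $x_j=\Delta/K$, which satisfies the first two constraints of (2) for every $S$. As $T\to\infty$,

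$$
N_i(x)\to\sum_{j:\,p(j,i)>0}c_\Delta(p(j,i)).
$$

For each $i$, either its most probable incoming edge is trusted, or $\sum_jp(j,i)/(\lambda^2(1-p(j,i)))>\Delta^{-2}$. In both cases the limit exceeds $\Delta^{-2}$, so $\Delta$ is attainable for large $T$. Hence $\Delta^*\to\beta$. Since $\beta=0$ exactly when every action has a sure incoming edge, the criterion for sublinear regret follows from Theorem 1.

Suppose that $\beta=0$. Removing edges cannot increase $N_i$, so $\Delta^*(\mathcal G)\le\Delta^*(\mathcal G_1)$. For large $T$, every attainable $\Delta$ close enough to $\Delta^*(\mathcal G)$ is so small that all edges that are not sure are untrusted, with total capacity at most $\Delta^{-2}/2$. In any solution of (2), the sure edges then contribute at least $\Delta^{-2}/2$ to $N_i(x)$ for each $i\in S$. So $\sqrt2\,\Delta$ is attainable for $\mathcal G_1$. $\blacksquare$
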